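# Logarithmic Leader Threshold for Exact 3-D Space Formation of Multi-Agent Systems with Input Delay on Suitably Sized Cylindrical Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many delayed leaders it takes to bring a large multi-agent system (MAS) exactly into formation by a given time $T$. The $n$ followers communicate on a cylindrical grid of bounded aspect ratio and run a discretized reaction-diffusion protocol. The initial state consists of their positions and the commands in transit. For $k$ inputs with delays $D_j$, let $\tau=\sum_j(T-D_j)$, and suppose that $\tau\sim\gamma\log n$ with $\gamma>0$. If $\gamma<1$, the worst-case control effort is at least $\exp(n^{1-\gamma-o(1)})$ for every choice of actuators. This is sharp when the delays are equal, $k-1$ divides the ring length $N$, and the grid is nonresonant. In that case $k$ suitably placed boundary agents attain the bound for $\gamma<1$, and their normalized effort is bounded independently of $n$ for $\gamma>1$. For every $N$ and any fixed $\eta>0$, all but $O(N^\eta)$ choices of the number of rings are nonresonant. With boundary command channels in place of single leaders, neither equal delays nor divisibility is needed. An unknown common delay is compensated globally at the price of a bounded extra time. The proofs combine a trace inequality valid for all finite-dimensional linear systems, an aliasing construction, and a counting theorem for rational points near analytic sets.

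## 1 Introduction

Partial differential equations (PDEs) describe large MAS with a complexity that does not grow with the number of agents [11]. Boundary control of these models has produced deployment laws for planar curves [12, 18] and for surfaces in 3-D space [22]. On a cylindrical topology, a known delay at the leaders is compensated in [23]. Wang, Diagne and Qi [27] allow this delay to be unknown and prove local stability and asymptotic regulation of the continuum model. These designs for surfaces assign one controller to each Fourier mode. A swarm of $n$ agents therefore needs a whole ring of about $\sqrt n$ independently commanded leaders.

For asymptotic stabilization alone, finitely many inputs are enough, even with delays [26]. Reaching the formation exactly at a given time is a different matter. Rank conditions identify the nodes that make a grid controllable [20], but do not measure the effort. The authors of [21] and [19] bound the energy needed to reach *arbitrary* states of a network and show that it grows rapidly when the inputs are few. Gramians of lattices are studied in [15]. These results do not settle the formation problem, where the target is an equilibrium and dissipation helps the leaders.

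The closest earlier work concerns null controllability of discretized heat equations, whose connection with MAS is developed in [5]. A chain is null controllable from one end, uniformly in the mesh [16]. In two dimensions, discrete Carleman and moment methods use a whole open part of the domain or boundary. They reach zero up to an exponentially small remainder [1, 7], as do the recent results [6, 17]. An example of Kavian shows that the remainder cannot always be removed [28]. For the continuum in two dimensions, Müntz's theorem rules out null controllability by finitely many scalar inputs [2]. One should therefore expect the required number of leaders to grow with $n$. To our knowledge, its rate of growth has not been determined.

We show that, for a common delay $D$, the threshold is
$$k=\frac{\log n}{T-D}.$$
Below it, the effort is exponential in a power of $n$ on every grid of bounded aspect ratio. Above it, the effort is within a constant factor of what the slowest mode alone requires, provided that the grid is nonresonant and $k-1$ divides the ring length. Every size can be adjusted to meet these two conditions by changing a vanishing fraction of the agents. All results concern the finite swarm and hold for all initial states.

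The controller follows the moment method of Fattorini and Russell [10], with the classical use of Blaschke products [2, 25]. Three further ingredients are needed. A determinant identity gives a lower bound that does not depend on the actuators. Equally spaced leaders divide the modes among themselves, and one extra leader handles the modes they miss at no leading-order cost in time. Finally, a theorem of Habegger [13] separates the eigenvalues of the grid.

Section 2 describes the model and Section 3 constructs the controller. The main result is stated in Section 4 and proved in Section 5. Section 6 lists open questions, and Appendix A treats nonresonance.

**Notation:** The imaginary unit is $\mathrm i$. Grid functions carry the norm $\|\phi\|^2=\frac1{MN}\sum_{s,\theta}|\phi(s,\theta)|^2$, and functions on a ring carry the mean-square norm. A function $F$ in the Hardy space $H^2$ of the right half-plane is the Laplace transform of some $f\in L^2(0,\infty)$, and
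$$\|F\|^2:=\|f\|^2=\frac1{2\pi}\int|F(\mathrm iy)|^2dy.$$
Positive constants $c,C,C_1,\dots$ and those implied by $O(\cdot)$ depend only on the parameters $a,\lambda,\underline D,\overline D,\alpha$ introduced below, unless stated otherwise.

## 2 Multi-agent model

### 2.1 Model description

The agents are indexed by $s\in\{0,h_s,\dots,1\}$ and $\theta\in h_\theta\mathbb Z/2\pi\mathbb Z$, where $h_s=1/M$ and $h_\theta=2\pi/N$. The $n=(M-1)N$ agents with $0<s<1$ are followers. Let $\phi$ be the deviation of one coordinate from the desired equilibrium formation. As in [27], it is complex for the pair $(x,y)$ and real for $z$. The dynamics are
$$\partial_t\phi=\frac{\phi(s+h_s,\theta)-2\phi+\phi(s-h_s,\theta)}{h_s^2}+\frac{\phi(s,\theta+h_\theta)-2\phi+\phi(s,\theta-h_\theta)}{h_\theta^2}+\lambda\phi,\tag{1}$$
$$\phi(0,\theta,t)=0,\qquad \phi(1,\theta,t)=\sum_{j=1}^kg_j(\theta)v_j(t),\qquad v_j(t)=U_j(t-D_j).\tag{2}$$
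Without advection, (1) is the follower protocol of [27]. With advection, it is the discretization of the error equation of [27] after the usual exponential change of variable. We take $\lambda$ real and arbitrary, because an imaginary part is removed by a rotation that preserves all norms.

Two kinds of actuation are considered.

* **Single leaders:** $g_j=Nk^{-1/2}\mathbf 1_{\{\theta_j\}}$. Only $k$ boundary agents move.
* **Command channels:** the $g_j$ are real functions with $|g_j|\le1$. Each boundary agent applies a fixed combination of $k$ broadcast signals.

The shapes are real in both cases, so a real coordinate is controlled by the real part of a complex input.

**Assumption 1.** The sizes satisfy $M\ge2$, $N\ge3$ and $1/a\le M/N\le a$. The delays satisfy $0<\underline D\le D_j\le\overline D$.

As in [27], the commands in transit belong to the state. The initial state $\xi$ consists of $\phi(0)$ and the restrictions $v_j|_{(0,D_j)}$, and
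$$\|\xi\|^2=\|\phi(0)\|^2+\sum_j\int_0^{D_j}|v_j|^2dt .$$
For $T>\max_jD_j$, the **effort** $K(T)\in[0,\infty]$ is the least constant such that every $\xi$ admits inputs with
$$\phi(T)=0\ \text{ at all followers},\qquad \sum_j\int_{D_j}^T|v_j|^2dt\le K(T)^2\|\xi\|^2.\tag{3}$$
With $v=0$ after time $T$, the swarm then stays in formation. We write
$$T_j=T-D_j,\qquad \tau=T_1+\dots+T_k .$$

**Remark 1.** For single leaders, a bounded $K(T)$ means that the time integral of their squared displacements is $O(N^2\|\xi\|^2/k)$ in total. A few leaders must move far in order to pull the whole swarm. This order cannot be improved: by (5) below, cancelling the slowest mode alone forces $K(T)\ge c(T)>0$.

## 3 Boundary controller design

### 3.1 Fourier series expansions

Let $I=\{0,\dots,\lfloor N/2\rfloor\}$. We expand $\phi$ in orthonormal modes $\sqrt2\sin(m\pi s)\,e(\theta)$, where $1\le m<M$ and $e$ is a normalized combination of $e^{\pm\mathrm il\theta}$ with wave number $l\in I$. The diffusive decay rate of such a mode is
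$$\sigma_{m,l}=\mu_m+\nu_l,\qquad \mu_m=4M^2\sin^2\frac{m\pi}{2M},\qquad \nu_l=\frac{N^2}{\pi^2}\sin^2\frac{l\pi}{N}.\tag{4}$$
Label the modes by a single index $i$. Their coefficients obey
$$\dot x_i=(\lambda-\sigma_i)x_i+b_iv,\qquad b_iv=c_m\sum_j\langle g_j,e\rangle v_j,\tag{5}$$
where $c_m=(-1)^{m+1}\sqrt2M\sin(m\pi/M)$. Note that $2\sqrt2\le|c_m|\le\sqrt{2\sigma_i}$.

**Definition 1.** The size $(M,N)$ is *$\alpha$-nonresonant* if
$$|\sigma_{m,l}-\sigma_{m',l'}|\ge(\sigma_{m,l}+\sigma_{m',l'})^{-\alpha}$$
for all distinct pairs $(m,l)$ and $(m',l')$ in $\{1,\dots,M-1\}\times I$.

**Definition 2.** A set $S\subset I$ has *density* $d\in(0,1]$ if $|\#(S\cap J)-d\,\#J|\le4$ for every set $J$ of consecutive elements of $I$.

### 3.2 Placement of the leaders

Let $q=k-1$ divide $N$, with $2\le q<N$. We place $q$ leaders at the angles $2\pi j/q$, $1\le j\le q$. The last leader, whose input is denoted by $v_*$, is placed at $\theta_*=2\pi p/N$. Here $p$ is coprime to $N$ and $|p-\sqrt2N|\le C\sqrt N$.

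Such a $p$ exists by inclusion–exclusion. If $N$ has $\omega$ distinct prime factors, every interval longer than $4^{\omega}$ contains an integer coprime to $N$, and $4^\omega=O(\sqrt N)$. This choice gives
$$|\sin l\theta_*|\ge c\,l^{-4}\qquad(0<l<N/2).\tag{6}$$
Indeed, $\operatorname{dist}(2\sqrt2\,l,\mathbb Z)\ge c/l$. Hence $\operatorname{dist}(2lp/N,\mathbb Z)\ge c/(2l)$ for $l\le c'N^{1/4}$, with $c'$ small. For larger $l<N/2$, the distance is at least $1/N\ge c'^4l^{-4}$.

Replace the first $q$ inputs by their unitary Fourier transform
$$V_r=q^{-1/2}\sum_{j=1}^qe^{-2\pi\mathrm irj/q}v_j,\qquad r\in\mathbb Z/q\mathbb Z,$$
and choose the ring basis as follows.

* If $2l\not\equiv0\pmod q$, use $e^{\mathrm il\theta}$ and $e^{-\mathrm il\theta}$. Assign them to the classes $l$ and $-l$ modulo $q$.
* If $2l\equiv0\pmod q$, assign the normalized $\cos l\theta$ to the class $l$ modulo $q$. If also $0<l<N/2$, assign $\sqrt2\sin l\theta$ to a separate class $*$.

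No wave number occurs twice in a class. The wave numbers of class $r$ form the set $S_r=\{l\in I:l\equiv\pm r\}$, of density $1/q$ or $2/q$. Those of class $*$ form a set $S_*$ of density $2/(uq)$, where $u=1$ for even $q$ and $u=2$ for odd $q$.

The functions of class $*$ vanish at the equally spaced leaders. Hence $|b_i|\le2\sqrt{\sigma_i}$ for all $i$, and
$$\begin{aligned}
b_iv&=\beta_iV_r+\beta_i^*v_*,&&|\beta_i|\ge1,&&\text{in class }r,\\
b_iv&=\beta_i^*v_*,&&|\beta_i^*|\ge c\,\sigma_i^{-3},&&\text{in class }*.
\end{aligned}\tag{7}$$
The last bound follows from (6), because $q/2\le l\le C\sqrt{\sigma_i}$ in class $*$.

### 3.3 Shapes of the command channels

Suppose that $d_j:=2T_j/\tau\le1$ for all $j$. There are sets $S_1,\dots,S_k\subset I$ such that every $l\in I$ lies in exactly two of them and
$$|\#(S_j\cap[0,l])-d_j(l+1)|<1\qquad(l\in I).$$
This is the proportionate-fair schedule of [4]. To obtain it, consider arrays $(y_{l,j})$ with entries in $[0,1]$ and row sums 2. Require each initial column sum to lie between the floor and the ceiling of $d_j(l+1)$. The array $y_{l,j}=d_j$ is feasible. The sums range over two laminar families, so the constraint matrix is totally unimodular [9] and an integer solution exists.

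For $0<l<N/2$, give $\sqrt2\cos l\theta$ to one of the two channels containing $l$, and $\sqrt2\sin l\theta$ to the other. For $l=0$, and for $l=N/2$ when $N$ is even, there is only one ring function, so we delete $l$ from one of its two sets. Each $S_j$ then has density $d_j$. Let $e_{j,l}$ be the function given to channel $j$, and put
$$g_j=\frac13\sum_{l\in S_j}(1+l)^{-2}e_{j,l}.$$
Then $|g_j|\le1$, and every mode is driven by exactly one channel:
$$b_iv=\beta_iv_j,\qquad c/\sigma_i\le|\beta_i|\le\sqrt{\sigma_i}.\tag{8}$$

### 3.4 Delay-compensated controller

Assume that the size is nonresonant. Fix a parameter $\rho\in[2,n]$ and set $w_i=\sigma_i+\rho$. For $S\subset I$, let $W_S$ be the family of numbers $\sigma_{m,l}+\rho$ with $1\le m<M$ and $l\in S$. For $x\in W_S$, define
$$B_{S,x}(z)=\prod_{w\in W_S,\ w\ne x}\frac{z-w}{z+w}.$$
For a mode in class $r$, or in channel $r$, put
$$F_i(z)=\frac{2w_i}{\beta_i(z+w_i)}\,\frac{B_{S_r,w_i}(z)}{B_{S_r,w_i}(w_i)}\,\mathbf e_r,\tag{9}$$
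where $\mathbf e_r$ is the unit vector of the corresponding input. For a mode in class $*$, put
$$\Gamma_i(z)=\frac{2w_i}{\beta_i^*(z+w_i)}\left(\frac{B_{S_*,w_i}(z)}{B_{S_*,w_i}(w_i)}\right)^{u}e^{-t_*(z-w_i)},\tag{10}$$
$$F_i=\Gamma_i\,\mathbf e_*-\sum_{i'\notin *}\beta_{i'}^*\,\Gamma_i(w_{i'})\,F_{i'}.\tag{11}$$
The number $t_*>0$ is chosen in Section 5. The sum in (11) cancels the effect of the extra leader on the other classes. By (7) and (8),
$$b_{i'}F_i(w_{i'})=\delta_{ii'}.\tag{12}$$

Let $f_i$ be the inverse Laplace transform of $F_i$. On a window $(t_0,t_0+T')$, the input is
$$v(t_0+T'-t)=e^{-(\lambda+\rho)t}f(t),\qquad f=-(\mathrm{Id}-\mathcal Q)^{-1}\sum_ie^{(\lambda-\sigma_i)T'}x_i(t_0)f_i,\tag{13}$$
where $\mathcal Q$ is the operator on $L^2(0,\infty)$ given by
$$\mathcal Qf=\sum_if_i\int_{T'}^\infty e^{-w_it}\,b_if(t)\,dt .$$
For single leaders, we take $t_0=\max_jD_j$ and $T'=T-t_0$, and set $v_j=0$ on $(D_j,t_0)$. For channels, we apply (13) separately to the modes of channel $j$, with $t_0=D_j$ and $T'=T_j$. In both cases $x_i(t_0)$ is predicted from $\xi$ by (5), so the commands are available at time 0.

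## 4 The main result

**Theorem 1.** *Consider (1)–(2) under Assumption 1, with $T>\max_jD_j$. There are constants $c,C,\rho_0$ with the following properties.*

*(i) For every size, every $k$ and all shapes $g_j$,*
$$\log\big(2k(1+T)\max\{1,K(T)\}\big)\ \ge\ \frac{c\,n\,e^{-\tau}}{k(1+T)}.\tag{14}$$

*(ii) Let the size be $\alpha$-nonresonant, let $q=k-1$ divide $N$ with $2\le q<N$, and let $D=\max_jD_j$. The single leaders of Section 3.2 achieve $K(T)\le e^{2\rho T}$ whenever $\rho_0\le\rho\le n$ and*
$$q(T-D)\ \ge\ \log\frac n\rho+C\big(1+q\rho^{-1/3}\big).\tag{15}$$

*(iii) Let the size be $\alpha$-nonresonant, and let $T_j\le\tau/2$ for all $j$. The channels of Section 3.3 achieve $K(T)\le e^{2\rho T}$ whenever $\rho_0\le\rho\le n$ and*
$$\tau\ \ge\ \log\frac n\rho+C\Big(1+\frac{\tau}{\min_jT_j}\,\rho^{-1/3}\Big).\tag{16}$$

Nonresonance excludes few sizes.

**Proposition 1.** *For every $\eta>0$ there are $\alpha$ and $C_\eta$, depending only on $\eta$ and $a$, with the following property. For every $N$, at most $C_\eta N^\eta$ of the values of $M$ allowed by Assumption 1 fail to give an $\alpha$-nonresonant size.*

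The proof is given in Appendix A. When $q=O(\log n)$, any size can therefore be adjusted to satisfy the hypotheses of (ii), with a slightly larger $a$. It suffices to raise $N$ by less than $q$ and $M$ by $O(N^\eta)$.

**Corollary 1 (threshold).** *Fix $T>\overline D$. Consider systems satisfying Assumption 1 with $n\to\infty$ and $\tau/\log n\to\gamma\in(0,\infty)$. If $\gamma<1$, then $K(T)\ge\exp(n^{1-\gamma-o(1)})$ for all actuators.*

*Suppose in addition that the sizes are $\alpha$-nonresonant. Use either the channels of Section 3.3, or the single leaders of Section 3.2 with a common delay and $k-1$ dividing $N$. Then*
$$K(T)=\exp\big(n^{1-\gamma+o(1)}\big)\quad\text{if }\gamma<1,\qquad\qquad K(T)=O(1)\quad\text{if }\gamma>1,$$
*where the last bound may depend on $T$ and $\gamma$.*

**Corollary 2 (unknown delay).** *Fix $T_0>0$ and $\gamma>1$. Consider the single leaders of Section 3.2 on an $\alpha$-nonresonant grid under Assumption 1, with $n$ large, $q$ dividing $N$ and $qT_0\ge\gamma\log n$. Let the leaders have a common unknown delay $D$. There is a causal controller that measures only the agents' positions and, for every initial state, achieves*
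$$\phi(t)=0\quad\text{for }t>\overline D+2D+T_0,\qquad \|v\|_{L^2(0,\infty)}+\sup_{t,i}|x_i(t)|\le C'\|\xi\|.$$
*The constant $C'$ does not depend on $n$, $q$ or $D$.*

By (14), the order $\log n$ in Corollary 2 cannot be reduced by any controller, even one that knows $D$.

**Remark 2.** The arithmetic of the grid matters. If the two edge weights in (1) were equal and $N=2M$, all modes with $m+l=M$ would share one eigenvalue. At least $2(M-1)$ inputs would then be needed, whatever the time and effort. This is the mechanism of Kavian's example [28].

## 5 Proof of the main result

The argument has four steps:

1. estimating the distribution of the decay rates;
2. proving a trace inequality, which gives (i);
3. bounding the controller (13), which gives (ii) and (iii);
4. deducing the corollaries.

**(1) Distribution of the decay rates**

Put $Q_{m,l}=\pi^2m^2+l^2$. Elementary bounds for the sine give
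$$\frac4{\pi^2}Q_{m,l}\le\sigma_{m,l}\le Q_{m,l}\le\sigma_{m,l}+\frac{C\sigma_{m,l}^2}{n}.\tag{17}$$
For $y,y'\in[0,\pi/2]$ we have
$$|\sin^2y-\sin^2y'|=|\sin(y-y')|\sin(y+y')\ge\sin^2(y-y').$$
Therefore
$$|\mu_m-\mu_{m'}|\ge4(m-m')^2,\qquad|\nu_l-\nu_{l'}|\ge\frac4{\pi^2}(l-l')^2.\tag{18}$$
Fix $\Lambda=Cn$ so large that $\sigma_i+n\le\Lambda/2$ for all modes.

**Lemma 1.** *Let $S$ have density $d$, let $2\le\rho\le n$, and let $\rho\le x\le\Lambda/2$. Then*
$$\sum_{w\in W_S,\ w>2x}\frac1w=\frac d4\log\frac nx+O\big(d+x^{-1/2}\big).\tag{19}$$
*If the size is $\alpha$-nonresonant, then for $x\in W_S$ and $\rho\le y\le\Lambda/2$,*
$$\log|B_{S,x}(x)|\ge-\frac d2\,x\log\frac nx-C\big(d+\rho^{-1/3}\big)x,\tag{20}$$
$$\log|B_{S,x}(y)|\le-\frac d2\,y\log\frac ny+C\big(d+\rho^{-1/3}\big)y.\tag{21}$$

*Proof.* For $y\le cn$ with $c$ small, the number of pairs $(m,l)$ with $l\in S$ and $Q_{m,l}\le y$ is
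$$\sum_{1\le m\le\sqrt y/\pi}\Big(d\sqrt{y-\pi^2m^2}+O(1)\Big)=\frac{dy}4+O(\sqrt y).$$
The whole family $W_S$ has $O(dn+\sqrt n)$ members. Together with (17), these two facts give
$$\#\{w\in W_S:w\le y\}=\frac{dy}4+O\Big(d\rho+\sqrt y+\frac{dy^2}n\Big)\qquad(\rho\le y\le\Lambda).\tag{22}$$
Partial summation over $(2x,\Lambda]$ yields (19). It also yields $\sum_{w>2x}(x/w)^3=O(dx+\sqrt x)$. Since $\log\frac{w+x}{w-x}=2x/w+O(x^3/w^3)$ for $w>2x$, we get
$$\sum_{w>2x}\log\frac{w+x}{w-x}=\frac d2\,x\log\frac nx+O(dx+\sqrt x).\tag{23}$$

Every factor of $B_{S,x}(y)$ has modulus at most 1. Keep only the factors with $w>2y$ and apply (23) at $y$. Omitting $w=x$ changes that sum by at most $\log3$. This proves (21).

For (20) we must also treat $w\le2x$. Let $0<t\le3x$. If $|w-x|\le t$, then $m\le\sqrt x$. For each such $m$, (18) confines $l$ to an interval of length $C\sqrt t$. Hence
$$\#\{w\in W_S:|w-x|\le t\}\le C\sqrt x\,(d\sqrt t+1).$$
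Nonresonance gives $|w-x|\ge(3x)^{-\alpha}$ for $w\le2x$, $w\ne x$. It follows that
$$\sum_{w\le2x,\ w\ne x}\log\frac{w+x}{|w-x|}\le\int_{(3x)^{-\alpha}}^{3x}C\sqrt x\,(d\sqrt t+1)\frac{dt}t\le C\big(dx+\sqrt x\log x\big).$$
Finally, $\sqrt x\log x\le Cx^{2/3}\le C\rho^{-1/3}x$. Adding (23) proves (20). ∎

**(2) A trace inequality and the lower bound**

The next result holds for any finite-dimensional linear system. Its bound does not involve the input matrix.

**Proposition 2.** *Consider $\dot x=-Ax+Bv$, with arbitrary complex matrices, $k$ inputs, and delays $\underline D\le D_j<T$. Suppose that the effort, defined as in (3), is at most $K$, where $1\le K<\infty$. Let*
$$\delta=\frac{\min\{1,\underline D\}}k,\qquad\rho\ge\frac2\delta\log\frac{20k^2(1+T)^2K}\delta .$$
*Then the eigenvalues $\zeta$ of $A+\rho\,\mathrm{Id}$, counted with algebraic multiplicity, satisfy*
$$\sum_{\operatorname{Re}\zeta>0}\frac{2\operatorname{Re}\zeta}{1+|\zeta|^2}\le\tau+2.\tag{24}$$

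*Proof.* Write $\hat x(z)=\int_0^Te^{zt}x(t)\,dt$, and define $\hat v$ in the same way. Every trajectory with $x(T)=0$ satisfies
$$(A-z)\hat x-B\hat v=x(0).$$

We use two families of such trajectories. The first starts from the vectors of the standard basis. Its transforms $\hat x$ and $\hat v$ form the columns of entire matrices $X$ and $G$.

The second family has $k$ members. The $j$-th starts from $x(0)=0$, and its only command in transit is $v_j=1$ on $(D_j-\delta,D_j)$. This initial state has norm at most 1, so it can be steered to zero with inputs of norm at most $K$. The transforms form the columns of entire matrices $Y$ and $H$, where $H$ is $k\times k$. Then
$$\begin{pmatrix}A-z&-B\\0&\mathrm{Id}\end{pmatrix}\begin{pmatrix}X&Y\\G&H\end{pmatrix}=\begin{pmatrix}\mathrm{Id}&0\\G&H\end{pmatrix}.$$
Taking determinants shows that $\det H(z)$ is the product of $\det(A-z)$ and an entire function.

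Put $z=w-\rho$ and $P=\int_0^\delta e^{-\rho t}dt$. Multiply row $j$ of $H$ by $e^{-z(D_j-\delta)}/P$. The resulting matrix is $\psi(w)\,\mathrm{Id}+R(w)$, where
$$\psi(w)=\frac1P\int_0^\delta e^{(w-\rho)t}dt$$
comes from the pulses and $R$ comes from the inputs after the delays. For $\operatorname{Re}w\ge0$, the Cauchy–Schwarz inequality gives
$$|\psi(w)|\le e^{\delta\operatorname{Re}w},\qquad|R_{jj'}(w)|\le\varepsilon\,e^{(T_j+\delta)\operatorname{Re}w},\qquad\varepsilon=\frac{K\sqrt T\,e^{-\rho\delta}}P.$$
Set $w_0=1/(1+T)$. Since $y/(e^y-1)\le e^{-y/2}$ for $y>0$, the choice of $\rho$ yields
$$\varepsilon\le K\sqrt T\,\delta^{-1}e^{-\rho\delta/2}\le\frac{w_0}{20k^2}.$$

Let $h=\det(\psi\,\mathrm{Id}+R)$. A determinant is bounded by the product of the $\ell^1$ norms of its rows, and $k\delta\le1$. Hence
$$|h(w)|\le e^{k^2\varepsilon}e^{(\tau+1)\operatorname{Re}w}\qquad(\operatorname{Re}w\ge0).$$
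At $w_0$ we have $\psi(w_0)\ge1$. Also $\|R(w_0)\|\le ek\varepsilon<1/2$, because $T_j+\delta\le T$. Therefore
$$|h(w_0)|\ge(1-ek\varepsilon)^k\ge e^{-2ek^2\varepsilon}.$$

The function $h(w)e^{-(\tau+1)w}$ is bounded and analytic in the right half-plane. It vanishes, with multiplicity, at each $\zeta$ there. Division by the finite Blaschke product with these zeros does not increase its supremum. Evaluating at $w_0$ gives
$$\sum_{\operatorname{Re}\zeta>0}\log\left|\frac{w_0+\bar\zeta}{w_0-\zeta}\right|\le(\tau+1)w_0+(1+2e)k^2\varepsilon\le(\tau+2)w_0 .$$
Each term on the left equals
$$\operatorname{artanh}\frac{2w_0\operatorname{Re}\zeta}{w_0^2+|\zeta|^2}\ \ge\ \frac{2w_0\operatorname{Re}\zeta}{1+|\zeta|^2}.$$
Dividing by $w_0$ proves (24). ∎

To prove (i), we may assume that $K=\max\{1,K(T)\}$ is finite. Take
$$\rho=Ck\log\big(2k(1+T)K\big),$$
with $C$ so large that Proposition 2 applies and $\rho\ge|\lambda|+1$. The eigenvalues $\zeta_i=\sigma_i-\lambda+\rho$ are at least 1, so
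$$\frac{\zeta_i}{1+\zeta_i^2}\ge\frac1{\zeta_i+1}\ge\frac1{\sigma_i+2\rho}.$$
The cosine modes and the sine modes each have a set of wave numbers of density 1. If $2\rho\le n$, apply (19) to both, with shift $2\rho$ and $x=2\rho$. This gives
$$\tau+2\ge\sum_i\frac2{\sigma_i+2\rho}\ge\log\frac n\rho-C.$$
Thus $\rho\ge cne^{-\tau}$. The same inequality is trivial when $2\rho>n$, and it implies (14).

**(3) Bounds for the controller**

By (17), $\#\{i:w_i\le y\}\le Cy$. Consequently $\sum_i\sqrt{w_i}\,e^{-w_i^{2/3}}\le C$. Moreover, $\sum_ie^{-w_i^{2/3}}\to0$ as $\rho\to\infty$, uniformly in the size. Choose $\rho_0\ge2+|\lambda|$ so that
$$\sum_ie^{-w_i^{2/3}}\le\frac14\qquad(\rho\ge\rho_0).\tag{25}$$

**Lemma 2.** *Let $\rho\ge\rho_0$. Consider any set of modes that satisfies (12) and*
$$\|F_i\|\le\exp\big(w_iT'-w_i^{2/3}\big).\tag{26}$$
*Then (13) is well defined and brings these modes to zero at time $t_0+T'$. Moreover,*
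$$\|v\|_{L^2(t_0,t_0+T')}\le2e^{2\rho T'}\max_i|x_i(t_0)|\sum_ie^{-w_i^{2/3}},\tag{27}$$
*where all sums range over the given set.*

*Proof.* Using $|b_i|\le2\sqrt{w_i}$, (25) and (26), we get
$$\|\mathcal Q\|\le\sum_i\|F_i\|\,\frac{|b_i|\,e^{-w_iT'}}{\sqrt{2w_i}}\le\frac12 .$$
Hence $f$ in (13) exists, and
$$f=\sum_i\Big(-e^{(\lambda-\sigma_i)T'}x_i(t_0)+\int_{T'}^\infty e^{-w_it}b_if\,dt\Big)f_i .$$
By (12), the coefficient of $f_i$ here equals $\int_0^\infty e^{-w_it}b_if\,dt$. Therefore
$$\int_0^{T'}e^{-w_it}b_if\,dt=-e^{(\lambda-\sigma_i)T'}x_i(t_0).$$
By variation of constants in (5), this says that $x_i(t_0+T')=0$. Finally, $\|v\|\le\|f\|$ because $\lambda+\rho\ge0$, and $\lambda-\sigma_i\le2\rho-w_i$. These facts and (26) give (27). ∎

Variation of constants and the Cauchy–Schwarz inequality also give, for any input,
$$|x_i(t+t')|\le e^{|\lambda|t'}\big(|x_i(t)|+\sqrt2\,\|v\|_{L^2(t,t+t')}\big).\tag{28}$$
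In both designs, it follows that $|x_i(t_0)|\le C\|\xi\|$. After enlarging $\rho_0$, we have
$$|x_i(t_0)|\le e^{2\rho\underline D}\|\xi\|\le e^{2\rho t_0}\|\xi\|.$$
By (25) and (27), summed over the channels if there are several, (26) therefore implies $K(T)\le e^{2\rho T}$. It remains to check (26). Throughout, we use
$$\log w_i\le Cw_i^{2/3}\le C\rho^{-1/3}w_i .$$

*Channels.* Blaschke products have modulus 1 on the imaginary axis, and $\|2w/(z+w)\|=\sqrt{2w}$. For a mode of channel $j$, (8), (9) and (20) thus give
$$\log\|F_i\|+w_i^{2/3}\le w_i\Big(\frac{d_j}2\log\frac n\rho+C\big(d_j+\rho^{-1/3}\big)\Big).$$
Since $d_j=2T_j/\tau$, condition (16) makes the bracket at most $T_j$. This proves (iii).

*Single leaders.* Put
$$\Theta(x)=\frac xq\log\frac nx,\qquad\chi=\frac1q+\rho^{-1/3}.$$
Every class has density at most $2/q$, and $\log(n/w_i)\ge-C$. For the modes outside class $*$, (7), (9) and (20) give
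$$\|F_i\|\le\exp\big(\Theta(w_i)+C_1\chi w_i\big).\tag{29}$$

For a mode in class $*$, set
$$A_i=|\beta_i^*|^{-1}\,|B_{S_*,w_i}(w_i)|^{-u}\,e^{t_*w_i}.$$
Then $\|\Gamma_i\|=\sqrt{2w_i}\,A_i$. The product of $u$ and the density of $S_*$ is exactly $2/q$. Hence (21) gives, for every mode $i'$,
$$|\Gamma_i(w_{i'})|\le2A_i\exp\big(-\Theta(w_{i'})+C_2\chi w_{i'}-t_*w_{i'}\big).\tag{30}$$
When (29) and (30) are multiplied, the terms $\Theta(w_{i'})$ cancel. This is why the extra leader costs no time at leading order.

Choose $t_*=(C_1+C_2+1)\chi$. Since $\chi w_{i'}\ge w_{i'}^{2/3}$, (11) yields
$$\|F_i\|\le A_i\Big(\sqrt{2w_i}+4\sum_{i'}\sqrt{w_{i'}}\,e^{-w_{i'}^{2/3}}\Big)\le CA_i\sqrt{w_i}.$$
By (7) and (20), $\log A_i\le\Theta(w_i)+C\chi w_i$. Thus every mode satisfies
$$\log\|F_i\|+w_i^{2/3}\le w_i\Big(\frac1q\log\frac n\rho+C\chi\Big).$$
Condition (15) makes the bracket at most $T'=T-D$. This proves (ii) and completes the proof of Theorem 1. ∎

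**(4) The threshold and the unknown delay**

*Proof of Corollary 1.* We have $k\le\tau/(T-\overline D)=O(\log n)$, so the lower bound follows from (14).

For large $n$, we have $T_j\le\tau/2$ in the case of channels, and $2\le q<N$ in the case of single leaders. With a common delay, $q(T-D)\ge\tau-T$. Hence both (15) and (16) follow from
$$\tau\big(1-C_T\rho^{-1/3}\big)\ge\log\frac n\rho+C_T,$$
where $C_T$ may depend on $T$. If $\gamma>1$, this holds for a large fixed $\rho$ and all large $n$. If $\gamma<1$, it holds for $\rho=n^{1-\gamma+\eta}$ and all large $n$, for any $\eta\in(0,\gamma)$. The bound $K(T)\le e^{2\rho T}$ gives both claims. ∎

*Proof of Corollary 2.* Send zero commands on $[0,\overline D)$. By time $\overline D$, the unknown initial commands have left the delay lines. Compute $\bar x=\max_i|x_i(\overline D)|$, which is at most $C\|\xi\|$ by (28). If $\bar x=0$, keep all commands at zero.

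Otherwise, send the constant command $\bar x$ to one leader, and zero to the others, until that leader moves. This happens at time $\overline D+D$ and reveals $D$. The controller now knows all commands in transit, so it can predict the state at $t_0=\overline D+2D$. By (28), $\max_i|x_i(t_0)|\le C\bar x$.

Apply (13) with $T'=T_0$. Since $qT_0\ge\gamma\log n$, condition (15), with $T_0$ in place of $T-D$, holds for a large fixed $\rho$ and all large $n$. Step (3) then gives (26). Lemma 2 shows that the formation is reached at $t_0+T_0$ and bounds the input. Inequality (28) bounds the coefficients $x_i(t)$. ∎

## 6 Conclusion

On a cylindrical grid of bounded aspect ratio, exact formation of $n$ agents in a fixed time with moderate effort requires the inputs to be active for a total time of at least $(1-o(1))\log n$. Each delay is subtracted from this budget. On nonresonant grids, command channels attain the bound. Single leaders attain it too when their delays are equal and $k-1$ divides the ring length. For these sizes, about $\log n/(T-D)$ leaders replace a fully actuated ring.

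Several questions remain. We do not know whether single leaders attain the threshold when $N$ has no suitable divisor, or whether Proposition 1 has any exceptional sizes at all. The controller is centralized and uses the exact follower model. Its sensitivity to model errors and measurement noise is left for future work.

## Appendix A. The proof of Proposition 1

We use four published results.

**(R1)** The irrationality measure of $\pi^2$ is less than 6 [24]. Hence $|\pi^2n_1-n_2|\ge c|n_1|^{-5}$ for all integers $n_1\ne0$ and $n_2$.

**(R2)** (Łojasiewicz inequality; see [13, Theorem 8].) Let $\Phi$ be real analytic near a compact box, with nonempty zero set $Z$ in the box. Then $\operatorname{dist}(\cdot,Z)\le C|\Phi|^{c}$ on the box, for some $c,C>0$.

**(R3)** (Habegger [13, Theorem 6].) The set $Z$ in (R2) is closed and definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$ [8], so the following holds. For each $\eta>0$ there are $c_0\ge1$ and $\vartheta\in(0,1]$ such that, for all $L\ge1/\vartheta$ and $H\ge1$, there is a collection of at most $c_0H^\eta$ subsets of $Z$, called blocks, with two properties:

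* Each block is a connected open subset of the nonsingular locus of a real algebraic set of the same dimension.
* If a point of $Z$ is at distance less than $c_0^{-1}H^{-L}$ from a rational point of height at most $H$, then it is at distance less than $H^{-\vartheta L}$ from a block.

Distances are in the maximum norm. The height of a rational point is the largest absolute value of the reduced numerators and denominators of its coordinates.

**(R4)** (Functional Lindemann–Weierstrass theorem, a consequence of [3].) Let $a_1,\dots,a_p$ be germs of algebraic functions of one variable whose pairwise differences are nonconstant. Then $e^{a_1},\dots,e^{a_p}$ are linearly independent over the algebraic functions.

By enlarging $C_\eta$, we may assume that $N$ is large. Take distinct pairs, and write
$$\sigma=\sigma_{m,l},\qquad\sigma'=\sigma_{m',l'},\qquad\Sigma=\sigma+\sigma'\ge16.$$

*Low modes.* Suppose that $\Sigma\le N^{1/4}$. If $m=m'$, then $|Q_{m,l}-Q_{m',l'}|\ge1$. Otherwise (R1) and (17) give $|Q_{m,l}-Q_{m',l'}|\ge c\Sigma^{-5}$. The discretization error in (17) is at most
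$$C\Sigma^2/N^2\le CN^{-1/4}\Sigma^{-5}.$$
Hence $|\sigma-\sigma'|\ge c\Sigma^{-5}$ for every $M$.

*High modes.* Suppose that $\Sigma>N^{1/4}$. If $\mu_m-\mu_{m'}$ and $\nu_l-\nu_{l'}$ do not have strictly opposite signs, (18) gives $|\sigma-\sigma'|\ge4/\pi^2$. We may therefore assume that $m>m'$ and $l<l'$. Define
$$\mathbf p=(r,x_1,x_2,y_1,y_2)=\Big(\frac{2M}N,\ \frac{m+m'}{2M},\ \frac{m-m'}{2M},\ \frac{l'+l}N,\ \frac{l'-l}N\Big).$$
This point has height at most $H=2aN$, and its last four coordinates lie in $[1/H,1-1/H]$. By (4),
$$\sigma-\sigma'=\frac{N^2}{\pi^2}\,\Phi(\mathbf p),\qquad\Phi=\pi^2r^2\sin\pi x_1\sin\pi x_2-\sin\pi y_1\sin\pi y_2 .$$

Let $Z$ be the zero set of $\Phi$ in $[2/a,2a]\times[0,1]^4$. Apply (R3) with $L=4/\vartheta$. The blocks depend on $N$ but not on $M$. By (R2), there is an exponent $\beta$, depending only on $a$ and $\eta$, such that
$$|\Phi(\mathbf p)|\le H^{-\beta}\tag{31}$$
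implies $\operatorname{dist}(\mathbf p,Z)<c_0^{-1}H^{-L}$. In that case $\mathbf p$ is within $2H^{-4}$ of a point $\mathbf p'$ of some block. In particular, $\sin\pi x_1\sin\pi x_2\ne0$ at $\mathbf p'$.

We claim that the coordinate $r$ is constant on this block. This is clear if the block is a point. Otherwise, the implicit function theorem parametrizes a neighbourhood of $\mathbf p'$ in the block by analytic algebraic functions on a ball, with $\mathbf p'$ at the centre. Restrict the parametrization to any line through the centre. Expand both products of sines into exponentials, and collect the terms whose exponents differ by constants. This gives
$$\sin\pi x_1\sin\pi x_2=\sum_\ell P_\ell\,e^{a_\ell},\qquad\sin\pi y_1\sin\pi y_2=\sum_\ell P'_\ell\,e^{a_\ell},$$
with constants $P_\ell,P'_\ell$ and with $a_\ell$ as in (R4).

Since $\Phi=0$ on the block, (R4) yields $\pi^2r^2P_\ell=P'_\ell$ for every $\ell$. The first product does not vanish at $\mathbf p'$, so some $P_\ell$ is nonzero. Hence $r$ is constant on each such line, and therefore near $\mathbf p'$. The block is a connected real analytic manifold, so the identity theorem [14] proves the claim.

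The possible values $2M/N$ are spaced $2/N>4H^{-4}$ apart. Each block therefore accounts for at most one value of $M$ for which (31) occurs. Thus (31) occurs for at most $c_0H^\eta$ values of $M$. For every other $M$, all remaining pairs satisfy
$$|\sigma-\sigma'|\ge H^{-\beta}\ge(2a)^{-\beta}\Sigma^{-4\beta}.$$
Since $\Sigma\ge16$, the constants in all three gap estimates are absorbed by taking $\alpha$ large enough in terms of $a$ and $\eta$. ∎
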